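# Beyond Coordinate-wise Optima: Loss Landscape Analysis of Compiled Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALTA compiler maps symbolic programs to Transformer weights. Shaw et al. (2025a) proved that if a program's rules are *minimal* for a training set, then the compiled MLP is a strict coordinate-wise local minimum of an $L_1$-regularized reconstruction loss. They left open ordinary local minima, end-to-end objectives, and the parameters outside the MLP. We address all three. For the original objective the direct extension is false: there is a minimal program that no local minimum implements, at any width. However, after replacing the penalty by $\sum_k|\theta_k|^p$ for any $0<p<1$ and adding arbitrarily small input perturbations, minimality becomes *equivalent* to strict local optimality in all directions. The minimum is sharp, and subgradient flow reaches it in finite time from an explicit neighborhood. Neither change suffices alone. We also give a stronger condition on the data that yields a true local minimum of the original objective. Finally, we extend the guarantee to end-to-end training and to trace supervision of all parameters, including softmax attention.

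## 1 Introduction

Languages and compilers such as RASP (Weiss et al., 2021), Tracr (Lindner et al., 2023), and ALTA (Shaw et al., 2025a) show that Transformers can express many algorithms that they fail to learn. Is the difficulty only that training cannot find the right weights, or does the objective reject those weights when it is given them? Experiments suggest that the objective is often at fault. Hand-built networks can fail to be optima of standard regularized losses (Lan et al., 2024; Abudy et al., 2025), and training that starts at a correct looped Transformer can move away from it (Elsayed et al., 2026).

Shaw et al. (2025a) give a guarantee in the other direction. They call a rule set minimal if no rule or constraint can be deleted without changing its behavior on the training set. For such a rule set, they prove that a small change to any *single* compiled MLP parameter increases the regularized loss. Training changes many parameters at once, so this does not settle whether the compiled weights are stable.

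Our main contributions are the following:

- We show that the coordinate-wise theorem cannot be extended while keeping both its hypothesis and its objective, even with a different compiler or a wider network. (Theorem 1)
- Keeping the hypothesis, we prove that minimality characterizes strict local optimality for a slightly perturbed objective and compiler, and we give an explicit basin of attraction. This is our main result. (Theorem 2)
- Keeping the objective, we prove local optimality in all directions under a stronger hypothesis on the data. (Theorem 3)
- We extend the analysis to end-to-end objectives and to all Transformer parameters. (Theorems 4 and 5)

## 2 Proposed Framework

We use the setting of Shaw et al. (2025a), with two additional hyperparameters: a penalty exponent $p>0$ and a perturbation size $\rho\in[0,1/4]$. Their analysis is the case $(p,\rho)=(1,0)$.

### 2.1 Variables and Rules

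An *assignment* of the categorical variables is encoded as $z\in\{0,1\}^d$, with a one-hot block for each variable. A null value is a zero block.

A rule set $\mathcal R$ has rules $R_1,\dots,R_m$. The *antecedent* of $R_j$ is a set $A_j$ of $N_j$ coordinates, called constraints, with at most one per variable. Let $N=\max_jN_j$. The number of constraints violated by $z$ is

$$\mu_j(z)=N_j-\sum_{i\in A_j}z_i,$$

and $R_j$ *fires* if $\mu_j(z)=0$.

One constraint $s_j\in A_j$ specifies the old value of the rule's output variable. The *update* $u_j\in\mathbb R^d$ has entry $-1$ at $s_j$, entry $+1$ at the new value unless that value is null, and zeros elsewhere. Writing $u_{ij}$ for its $i$th entry, we have

$$i\in A_j\ \text{ and }\ u_{ij}\ne0\quad\Longleftrightarrow\quad i=s_j.\tag{1}$$

Two rules with the same output variable never fire together. The program maps $z$ to $z+y(z)$, where $y(z)=\sum_{j:\mu_j(z)=0}u_j$.

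Let $\mathcal D$ be a list of $n$ assignments, such as the MLP inputs in a set of execution traces.

**Definition 1 (minimal rule set).** $\mathcal R$ is *minimal* for $\mathcal D$ if every rule fires on some example and every constraint of every rule has a *witness*: an example that violates this constraint and no other constraint of the rule.

Deleting a rule that never fires, or a constraint without a witness, changes nothing on $\mathcal D$. Every rule set that is minimal in the sense of Shaw et al. (2025a) therefore satisfies Definition 1. The two notions coincide if conflicts created by a deletion are resolved by adding the updates, as the compiled network does.

### 2.2 Compilation

An MLP of width $H$ has parameters $\theta=(W^1,b,W^2)$ and maps $z$ to $z+F(\theta,z)$, where

$$F(\theta,x)=W^2\sigma(W^1x+b),\qquad \sigma(t)=\max(0,\min(1,t)).$$

By *row $j$* we mean $(W^1_{j,:},b_j)$, and by *column $j$* we mean $W^2_{:,j}$.

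Let $\gamma=1/(1-2\rho)\le2$. For any $H\ge m$, the compiled parameters $\theta^\rho$ are

$$W^1_{ji}=\gamma\,\mathbf 1[i\in A_j],\qquad b_j=-\gamma(N_j-1+\rho),\qquad W^2_{:,j}=u_j\qquad(j\le m).$$

The parameters of the *spare* units $j>m$ are zero. The ALTA compiler produces $\theta^0$.

Let $\Xi=\{0\}\cup\{\pm\rho e_i:i\le d\}$, where $e_i$ is a standard basis vector. For an assignment $z$ and $\xi\in\Xi$, the pre-activation of unit $j\le m$ at $z+\xi$ is

$$\gamma\Big(1-\mu_j(z)-\rho+\sum_{i\in A_j}\xi_i\Big).\tag{2}$$

This is at least $1$ if $R_j$ fires and at most $0$ otherwise. Hence $F(\theta^\rho,z+\xi)=y(z)$ for every assignment, including those outside $\mathcal D$. Margins of this kind are common in hand-built networks (e.g., Elsayed et al., 2026).

### 2.3 Reconstruction Loss

We charge each output coordinate its worst error over $\Xi$:

$$\ell_\rho(\theta)=\sum_{z\in\mathcal D}\sum_{i=1}^d\max_{\xi\in\Xi}|F_i(\theta,z+\xi)-y_i(z)|,\qquad L_{p,\rho}(\theta)=\ell_\rho(\theta)+\alpha\sum_k|\theta_k|^p,$$

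where $\alpha>0$. The objective of Shaw et al. (2025a) is $L_{1,0}$. Their experiments add Gaussian input noise, although their theory does not. Our perturbations likewise require no additional labels.

## 3 Learnability

Several works relate norm minimization to the recovery of structure, including read-once DNF formulas (Bronstein et al., 2022), planted neurons (Wang et al., 2022), and sparsest interpolating networks (Nakhleh & Nowak, 2025). Shaw et al. (2025b) use ALTA to construct objectives whose global minima compress optimally in an asymptotic sense. We instead ask whether a given program is stable on a given finite training set. The closest result we know is the coordinate-wise theorem of Shaw et al. (2025a).

We summarize our results here. Appendices A and B contain the formal statements and proofs.

### 3.1 Trace Supervision

**Theorem 1 (Informal).** *The original compiled parameters are not a local minimum of $L_{1,0}$ if any rule has two or more constraints. Moreover, there is a minimal rule set that no local minimum of $L_{1,0}$ implements.*

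**Theorem 2 (Informal).** *For $p<1$, $\rho>0$, and small $\alpha$, the parameters $\theta^\rho$ are a strict local minimum of $L_{p,\rho}$ if and only if $\mathcal R$ is minimal. In that case, subgradient flow started nearby reaches $\theta^\rho$ in finite time.*

The bound on $\alpha$ does not depend on the width or on the number of rules, variables, or examples. The formal version of Theorem 1 shows that the range $p<1$, $\rho>0$ is exact.

The main difficulty is that errors in different hidden units can cancel, which cannot happen when only one parameter moves. We use property (1) to rule this out. If input coordinate $i$ is perturbed and the *same* output coordinate is read, then to first order only rules with $s_j=i$ respond, and their errors all have the same sign. The witnesses then show that shrinking compiled weights must incur loss.

**Theorem 3 (Informal).** *Suppose the data contain, for each rule, a firing example and single-variable changes of it that are isolated from the other rules. Then an explicit rebalanced compilation is a local minimum of the original objective $L_{1,0}$.*

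### 3.2 End-to-end Training and Other Parameters

**Theorem 4 (Informal).** *For a minimal rule set, $\theta^\rho$ remains a strict local minimum when the model runs on its own activations and is supervised at the last layer and at most $2m$ intermediate states. If a rank condition holds, no intermediate states are needed.*

**Theorem 5 (Informal).** *Suppose the traces also exercise the embeddings, attention heads, and readout. Then the trace objective over all Transformer parameters has local minima whose computation converges to that of the program as $\alpha\to0$.*

## 4 Analysis of Parity

We apply these results to the *Sequential (Relative)* parity program of Shaw et al. (2025a). We let the start token attend to itself and let attention overwrite its outputs, so that no reset rules are needed.

Write an assignment as the four bits (`done`, `done_left`, `parity_left`, `parity`). Two rules flip `parity`, with antecedents $0110$ and $0111$. A third sets `done`, with antecedent $01{*}{*}$. By Theorem 1, the original compiled weights are not a local minimum of $L_{1,0}$ on any training set.

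Now take the two training strings `100` and `110`, each run for three layers. Their traces include the following assignments:

| String | Position | Layers | Assignments |
|---|---|---|---|
| `100` | 2 | 1, 2, 3 | $0010,\ 0110,\ 1111$ |
| `110` | 2 | 1, 2, 3 | $0011,\ 0111,\ 1110$ |
| `110` | 1 | 1 | $0101$ |
| `110` | 3 | 3 | $0100$ |

These fire every rule and witness every constraint, so Theorem 2 applies. At position 2, the first string fires only the first flipping rule and the second string fires only the other. This gives the rank condition of Theorem 4.

The last-layer labels here are just the output sequence and the halting flag. Thus, with attention fixed, two strings of length three make a parity algorithm that is correct at every length a strict local minimum of an end-to-end objective.

## 5 Discussion

**Limitations.** The guarantees are local and do not cover random initialization. Minimality alone cannot give global optimality, by Theorem 1(c). Our basin radius is inverse polynomial in $Nn$ for fixed $p$, $\rho$, and $\alpha$, but it shrinks rapidly as $p\to1$. Theorem 4 fixes attention and labels every variable written by a rule. Theorem 5 trains attention but uses traces. We do not prove a statement combining the two.

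**Opportunities.** The results suggest an experiment: start training at compiled weights, and vary the penalty exponent and the input noise separately. It also remains to find conditions for stability when hidden program variables receive no labels at all.

## References

- M. Abudy, O. Well, E. Chemla, R. Katzir, N. Lan. A minimum description length approach to regularization in neural networks. arXiv:2505.13398, 2025.
- I. Bronstein, A. Brutzkus, A. Globerson. On the inductive bias of neural networks for learning read-once DNFs. *UAI*, 2022.
- A. Elsayed, A. Heakl, A. Shaker, F. Khan, S. Khan. Looped weight-space programming: LLM-written Transformers for long algorithmic reasoning. arXiv:2612.41432, 2026.
- D. Ge, X. Jiang, Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 2011.
- S.-P. Han, O. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 1979.
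- N. Lan, E. Chemla, R. Katzir. Bridging the empirical-theoretical gap in neural network formal language learning using minimum description length. arXiv:2402.10013, 2024.
- D. Lindner et al. Tracr: Compiled Transformers as a laboratory for interpretability. *NeurIPS*, 2023.
- J. Nakhleh, R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.
- B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias. *ICLR Workshop*, 2015.
- P. Shaw, J. Cohan, J. Eisenstein, K. Lee, J. Berant, K. Toutanova. ALTA: Compiler-based analysis of Transformers. *TMLR*, 2025a. arXiv:2410.18077.
- P. Shaw, J. Cohan, J. Eisenstein, K. Toutanova. Bridging Kolmogorov complexity and deep learning. arXiv:2509.22445, 2025b.
- Y. Wang, Y. Hua, E. Candès, M. Pilanci. Overparameterized ReLU neural networks learn the simplest models. arXiv:2209.15265, 2022.
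- G. Weiss, Y. Goldberg, E. Yahav. Thinking like Transformers. *ICML*, 2021.

## A Theoretical Analysis of MLP Parameters

### A.1 Coordinate-wise Local Minimum

We first determine exactly what coordinate-wise optimality detects. Let $f_j$ and $f'_j$ count the examples with $\mu_j=0$ and $\mu_j=1$, respectively.

**Proposition 1.** *$\theta^0$ is a strict coordinate-wise local minimum of $L_{1,0}$ if and only if $\alpha<f_j$ for all $j$, and $\alpha<\|u_j\|_1f'_j$ whenever $N_j\ge2$.*

*Proof.* The loss is zero at $\theta^0$, so increasing the magnitude of any parameter increases the objective. Decreasing a magnitude by a small $\epsilon$ saves $\alpha\epsilon$ in the penalty. By (2), it adds loss $f_j\epsilon$ for an entry of column $j$, loss $\|u_j\|_1f_j\epsilon$ for an entry of $W^1_{j,:}$, and loss $\|u_j\|_1f'_j\epsilon$ for $b_j$. Finally, $b_j\ne0$ exactly when $N_j\ge2$. ∎

*Remark.* This contains Theorem 2 of Shaw et al. (2025a). It also shows that their converse, Theorem 1 of that paper, fails for redundant constraints. Take the rule $\mathtt{out}=0\wedge\mathtt a=1\Rightarrow\mathtt{out}=1$ and the examples $(\mathtt{out},\mathtt a)=(0,1),(2,1)$. The constraint on $\mathtt a$ is redundant, yet $f_1=f_1'=1$.

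### A.2 Main Theorems

We say that $\theta$ *implements* $\mathcal R$ if, for every assignment $z$, each non-null value in $z+y(z)$ is the unique largest coordinate of its block in $z+F(\theta,z)$. This is much weaker than exact reconstruction.

**Theorem 1 (Formal).** *Let $\alpha>0$.*

*(a) If some $N_j\ge2$, then $\theta^0$ is not a local minimum of $L_{p,0}$ for any $p>0$.*

*Moreover, there is a set of two rules, minimal for a dataset of six examples, with the following properties.*

*(b) For every $p\ge1$ and every width, no local minimum of $L_{p,0}$ implements $\mathcal R$.*

*(c) For every $\rho\in[0,1/4]$, $\theta^\rho$ is not a local minimum of $L_{p,\rho}$ if $p\ge1$, and is not a global minimum for any $p>0$.*

For $p<1$, a *subgradient* of $L_{p,\rho}$ at $\theta$ is a vector $v+\alpha w$ of the following form. The vector $v$ is a Clarke subgradient of $\ell_\rho$, that is, a convex combination of limits of gradients at points approaching $\theta$. The entry $w_k$ is $p\operatorname{sign}(\theta_k)|\theta_k|^{p-1}$ if $\theta_k\ne0$, and is arbitrary otherwise. A *subgradient flow* is an absolutely continuous curve whose velocity is the negative of a subgradient at almost every time.

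**Theorem 2 (Formal).** *Let $0<p<1$, $0<\rho\le1/4$, $H\ge m$, and $0<\alpha\le\rho^{1-p}/(27N)$. Then $\theta^\rho$ is a local minimum of $L_{p,\rho}$ if and only if $\mathcal R$ is minimal for $\mathcal D$. Suppose it is minimal, and set*

$$c=\frac{\alpha p}{6N},\qquad r=\min\left\{\rho\Big(\frac{p}{28Nn}\Big)^{1/(1-p)},\ \frac cn\right\}.$$

*(a) If $\|\theta-\theta^\rho\|_1\le r$, then*

$$L_{p,\rho}(\theta)\ge L_{p,\rho}(\theta^\rho)+c\|\theta-\theta^\rho\|_1.$$

*This ball contains no other local minimum.*

*(b) Let $M$ be the number of parameters. Every subgradient flow with $\|\theta(0)-\theta^\rho\|_2<r/\sqrt M$ equals $\theta^\rho$ from time $\|\theta(0)-\theta^\rho\|_2/c$ onward.*

For Theorem 3 we assume, as in the original analysis, that there are no null values. We also assume that every variable has at least two values and that every $N_j\ge2$.

**Definition 2 (isolated star).** A *star* for $R_j$ consists of an assignment $P$ on which $R_j$ fires, together with *neighbors* $Q$. For each variable tested by $R_j$, there is one neighbor if the variable is binary, and there are two distinct neighbors otherwise. These differ from $P$ in that variable alone. The star is *isolated* if, at each of its members, no other rule fires and every other rule with the same output variable has at least two violated constraints.

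**Theorem 3 (Formal).** *There are explicit parameters $\bar\theta$, depending only on the variables and rules, such that $F(\bar\theta,z)=y(z)$ for all assignments. If $\mathcal D$ contains an isolated star for every rule, then $\bar\theta$ is a local minimum of $L_{1,0}$ for all $H\ge m$ and $0<\alpha\le1/(2\sqrt N)$.*

*Remark.* Every rule set without null values has an equivalent version that admits isolated stars. Give each rule two new binary variables, initialized to $1$ and never written, and require both to equal $1$ in its antecedent. Setting the new variables of all other rules to $0$ isolates a star. This takes at most $(2N+3)m$ examples, which must be supplied in addition to the execution traces.

### A.3 Proof of Theorem 1

**Part (a).** Multiply row $j$ by $1-t$ and divide column $j$ by $1-t$, for small $t>0$. The pre-activation is at most $1$ on every assignment, so the outputs are unchanged. The penalty of this unit is $\alpha$ times

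$$(1-t)^p\big(N_j+(N_j-1)^p\big)+(1-t)^{-p}\|u_j\|_1.$$

Its derivative at $t=0$ is negative, because $N_j+(N_j-1)^p\ge3>\|u_j\|_1$.

**The example.** Let $\mathtt{out}\in\{0,1,2\}$ and $\mathtt a,\mathtt b\in\{0,1\}$. Two rules set $\mathtt{out}$ to $1$, with antecedents $(\mathtt{out},\mathtt a,\mathtt b)=010$ and $001$. Let

$$\mathcal D=\{010,\ 001,\ 000,\ 011,\ 210,\ 201\}.$$

Each rule fires, and each constraint has a witness on which deleting the constraint changes $\mathtt{out}$. The rule set is therefore minimal under either definition.

For each $S\subseteq\mathcal D$, add a binary variable $\mathtt x_S$ that equals $1$ exactly on the examples in $S$. No rule mentions these variables, so minimality is preserved.

**Part (b), $p=1$.** Fix a local minimum and one of its units. Let $h(z)$ be the unit's activation on $z\in\mathcal D$, and let $h_*=\max_z h(z)$.

The rows that produce these activations form a convex set, because the preimage of a point under $\sigma$ is an interval. The loss is constant on this set. The unit's row is thus a local, and hence global, minimizer of the $L_1$ norm on the set.

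Let $0=\tau_0<\dots<\tau_k=h_*$ list zero and the values of $h$, and let $S_l=\{z:h(z)\ge\tau_l\}$. The row with weight $\tau_l-\tau_{l-1}$ on the coordinate $\mathtt x_{S_l}=1$ for each $l\ge1$, and zeros elsewhere, produces $h$ and has norm $h_*$. So the unit's row has norm at most $h_*\le1$.

If $h_*=0$, the row is zero. Otherwise some pre-activation is at least $h_*$, so the positive entries of the row sum to at least $h_*$, and there are no negative entries. In both cases the pre-activation lies in $[0,1]$ on *every* assignment. Since this holds for each unit, $F(\theta,\cdot)$ is affine on assignments.

Fix $\mathtt{out}=0$ and the values of all $\mathtt x_S$. The output coordinate for $\mathtt{out}=1$ minus that for $\mathtt{out}=0$ is then affine in $(\mathtt a,\mathtt b)$. Implementing $\mathcal R$ requires it to be positive at $10$ and $01$ and negative at $00$ and $11$. This is impossible, since its sums over the two pairs are equal.

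**Part (b), $p>1$.** Let $S$ be the set of examples with $\mathtt a=1$. The blocks of $\mathtt a$ and $\mathtt x_S$ agree on $\mathcal D$. Moving corresponding input weights in the two blocks toward their mean preserves the loss, and it lowers the penalty unless they are already equal.

At a local minimum, $F$ is therefore invariant under exchanging $\mathtt a$ and $\mathtt x_S$. But when $\mathtt{out}=\mathtt b=0$, the cases $(\mathtt a,\mathtt x_S)=(1,0)$ and $(0,1)$ require different new values of $\mathtt{out}$.

**Part (c).** Replace the first row of $\theta^\rho$ by the compiled row for the single constraint $\mathtt x_{\{010\}}=1$. By (2), the activations on $\mathcal D+\Xi$ are unchanged, while the penalty is smaller. So $\theta^\rho$ is not a global minimum.

The activations are also unchanged on the segment between the two rows. For $p\ge1$ the penalty is convex, so every other point of this segment has a smaller objective than $\theta^\rho$. ∎

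### A.4 Proof of Theorem 2

**Necessity.** If $R_j$ never fires, shrinking column $j$ lowers the penalty and preserves the loss.

If $i\in A_j$ has no witness, subtract $\gamma t$ from $W^1_{ji}$ and add $\gamma t$ to $b_j$, for $0<t<\rho$. Both magnitudes decrease. The pre-activation at $z+\xi$ becomes

$$\gamma\big(1-\rho-\mu_j(z)+t(1-z_i)+\zeta\big)\qquad\text{for some }|\zeta|\le\rho.$$

If $R_j$ fires on $z\in\mathcal D$, this is at least $1$. Otherwise $z_i=1$ or $\mu_j(z)\ge2$, so $\mu_j(z)-t(1-z_i)\ge1$ and the pre-activation is at most $0$. The loss therefore remains zero, and $\theta^\rho$ is not a local minimum.

**Sufficiency.** Assume minimality. As in the theory of exact penalties (Han & Mangasarian, 1979), we bound any saving in the regularizer by the loss that it causes.

Write $\theta=\theta^\rho+\Delta$ with $\|\Delta\|_1\le\rho/2$. For $x=z+\xi$, let $\delta_j(x)$ be the change in the pre-activation of unit $j$, and let $\eta_j(x)$ be the change in its activation. Since $\|x\|_\infty\le5/4$, we have $|\delta_j(x)|<\rho$.

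The value (2) is $0$, or $1$, or at distance at least $\rho$ from $[0,1]$. Hence for $j\le m$,

$$\eta_j(z+\xi)=\begin{cases}\min(0,\delta_j(z+\xi))&\text{if }\mu_j(z)=0\text{ and }\xi=-\rho e_i\text{ with }i\in A_j,\\ \max(0,\delta_j(z+\xi))&\text{if }\mu_j(z)=1\text{ and }\xi=\rho e_i\text{ with }i\in A_j,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

For spare units, $\eta_j=\max(0,\delta_j)$. In all cases, replacing $\Delta$ by $t\Delta$ with $t\in[0,1]$ multiplies $\eta_j$ by $t$. Therefore

$$F_i(\theta^\rho+t\Delta,z+\xi)-y_i(z)=tX_i(z,\xi)+t^2Y_i(z,\xi),\tag{4}$$

where

$$X_i(z,\xi)=\sum_{j:\mu_j(z)=0}\Delta W^2_{ij}+\sum_{j\le m}u_{ij}\eta_j(z+\xi),\qquad Y_i(z,\xi)=\sum_{j\le H}\Delta W^2_{ij}\,\eta_j(z+\xi).$$

Let $E=\sum_{z\in\mathcal D}\sum_i\max_\xi|X_i(z,\xi)|$ be the first-order loss. We split $\|\Delta\|_1=G+K+U+Z$ as follows:

- $G$ is the total increase in magnitude among the nonzero first-layer entries of $\theta^\rho$.
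- $K$ is the total decrease in magnitude among those entries.
- $U$ is the total absolute change in the nonzero entries of $W^2$.
- $Z$ is the total absolute change outside the support of $\theta^\rho$.

For $j\le m$, let $K_j$ and $Z_j$ be the contributions of row $j$ to $K$ and $Z$, and let

$$v_j=\sum_{z\in\mathcal D}\big(|\eta_j(z-\rho e_{s_j})|+|\eta_j(z+\rho e_{s_j})|\big).$$

The first lemma says that a row cannot shrink without changing an activation or using new weights.

**Lemma 1.** $K_j\le4N(v_j+2Z_j)$.

*Proof.* Write $s=s_j$, $\omega_i=\Delta W^1_{ji}$ for $i\in A_j$, and $\beta=-\Delta b_j$. The numbers $\omega_i$ and $\beta$ are the signed changes in magnitude. Let $\Sigma=\sum_{i\in A_j}\omega_i$ and $\epsilon=v_j+2Z_j$.

Choose a firing example $P$ and a witness $Q_i$ for each $i\in A_j$. By (3),

$$\Sigma-\beta-\rho\omega_s\ge-|\eta_j(P-\rho e_s)|-Z_j,\tag{5}$$

$$\Sigma-\omega_i-\beta+\rho\omega_s\le|\eta_j(Q_i+\rho e_s)|+Z_j.\tag{6}$$

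Subtracting (6) from (5) gives $\omega_i-2\rho\omega_s\ge-\epsilon$. For $i=s$, this gives $\omega_s\ge-2\epsilon$. For every $i$ it then gives $\omega_i\ge-\epsilon-4\rho\epsilon\ge-2\epsilon$.

Next, (6) with $i=s$ gives

$$\beta\ge\sum_{i\ne s}\omega_i+\rho\omega_s-\epsilon\ge-2(N-1)\epsilon-\tfrac12\epsilon-\epsilon\ge-2N\epsilon.$$

Adding the negative parts of the $\omega_i$ and of $\beta$ proves the lemma. ∎

The second lemma rules out cancellation between units.

**Lemma 2.** $K+U\le9N(E+nZ)$.

*Proof.* Fix $z$ and $i$. By (3) and (1), the product $u_{ij}\eta_j(z\pm\rho e_i)$ vanishes unless $i=s_j$. In that case $u_{ij}=-1$ and $\eta_j(z-\rho e_i)\le0\le\eta_j(z+\rho e_i)$. Thus

$$X_i(z,-\rho e_i)-X_i(z,\rho e_i)=\sum_{j:s_j=i}\big(|\eta_j(z-\rho e_i)|+|\eta_j(z+\rho e_i)|\big).$$

Summing over $z$ and $i$ gives $\sum_jv_j\le2E$. By Lemma 1, $K\le8N(E+Z)$.

Also by (3), $X_i(z,0)=\sum_{j:\mu_j(z)=0}\Delta W^2_{ij}$. At most one entry in this sum belongs to the support of $\theta^\rho$, because rules with the same output variable never fire together. As $z$ and $i$ vary, every support entry of $W^2$ occurs at least once, and every other entry occurs at most $n$ times. The triangle inequality gives $U\le E+nZ$. Adding the two bounds proves the lemma. ∎

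**Part (a).** Let $\|\Delta\|_1\le r$, and note that $r\le\rho/2$. We differentiate the objective along $\theta^\rho+t\Delta$.

By (4), the loss is $t\psi(t)$, where $\psi(t)=\sum_{z,i}\max_\xi|X_i+tY_i|$. We have $\psi(0)=E$, and $\psi$ is Lipschitz with constant at most

$$\sum_{z,i}\max_\xi|Y_i|\le\tfrac54n\,\|\Delta W^2\|_1\|(\Delta W^1,\Delta b)\|_1\le\tfrac12n\|\Delta\|_1^2,$$

where all norms are entrywise. For almost every $t\in[0,1]$, it follows that

$$\frac{d}{dt}\ell_\rho(\theta^\rho+t\Delta)=\psi(t)+t\psi'(t)\ge E-n\|\Delta\|_1^2\ge E-c\|\Delta\|_1.\tag{7}$$

Now consider the penalty, and let $\lambda=p/(3N)$, so that $\lambda\le\rho^{p-1}$. Entries on the support keep their signs and have magnitudes in $[\rho/2,3N]$. On this interval the slope of $a\mapsto a^p$ lies between $\lambda$ and $2\rho^{p-1}$. Entries off the support have magnitude at most $r$, where the slope is at least $pr^{p-1}\ge28Nn\rho^{p-1}$.

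For $0<t\le1$, we obtain

$$\begin{aligned}\frac d{dt}\sum_k|\theta^\rho_k+t\Delta_k|^p&\ge\lambda G-2\rho^{p-1}(K+U)+28Nn\rho^{p-1}Z\\&\ge\lambda\|\Delta\|_1-3\rho^{p-1}(K+U)+27Nn\rho^{p-1}Z\\&\ge\lambda\|\Delta\|_1-27N\rho^{p-1}E,\end{aligned}\tag{8}$$

where the last step is Lemma 2.

We have $\alpha\lambda=2c$ and $27\alpha N\rho^{p-1}\le1$. Adding (7) to $\alpha$ times (8) shows that the objective has derivative at least $c\|\Delta\|_1$ for almost every $t$. It is absolutely continuous in $t$, so integration gives the growth bound. The objective also strictly decreases from every other point of the ball along the segment toward $\theta^\rho$. No such point is a local minimum.

**Part (b).** At points of the open ball where $\ell_\rho$ is differentiable, (7) gives $\langle\nabla\ell_\rho,\Delta\rangle\ge E-c\|\Delta\|_1$. The right side is continuous in $\Delta$, so the inequality holds for every Clarke subgradient.

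A coordinate with $\theta_k=0$ has $\Delta_k=0$, so the choice of $w_k$ there does not affect $\langle w,\Delta\rangle$. Using (8) at $t=1$, every subgradient $g$ of $L_{p,\rho}$ therefore satisfies

$$\langle g,\Delta\rangle\ge c\|\Delta\|_1\ge c\|\Delta\|_2.$$

The open Euclidean ball of radius $r/\sqrt M$ lies inside the open $L_1$ ball of radius $r$. Within it, a flow satisfies $\frac d{dt}\|\Delta\|_2\le-c$ at almost every time at which $\Delta\ne0$. The flow cannot leave this ball, reaches $\theta^\rho$ within the stated time, and stays there. ∎

### A.5 Proof of Theorem 3

We balance the two layers (Neyshabur et al., 2015) and certify optimality with a linear functional on each star. The certificate is in the spirit of those used for exact recovery (Wang et al., 2022).

**Construction.** Let $A_j^+$ consist of the constraints of $R_j$ on non-binary variables. If there are none, let it consist of one arbitrary constraint. For a coordinate $i$ of a binary variable, let $\bar i$ be the other coordinate of that variable. On assignments,

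$$1-\mu_j(z)=\sum_{i\in A_j^+}z_i-\sum_{i\in A_j\setminus A_j^+}z_{\bar i}+1-|A_j^+|.$$

The coefficients, including the bias, have $L_1$ norm $\nu_j=N_j+|A_j^+|-1\in[2,2N]$.

Let $\kappa_j=\sqrt{2/\nu_j}\le1$. Row $j$ of $\bar\theta$ is $\kappa_j$ times these coefficients, column $j$ is $u_j/\kappa_j$, and spare units are zero. Then $F(\bar\theta,\cdot)=y$ on assignments, and $\|\bar\theta\|_1=\sum_j2\sqrt{2\nu_j}$.

**Certificate.** For a function $\phi$ on the star of $R_j$, define

$$\Lambda_j(\phi)=\nu_j\phi(P)-\sum_Q\phi(Q)=\sum_Q\big(\phi(P)-\phi(Q)\big)-\chi_j\phi(P),$$

where $\chi_j=0$ if all tested variables are binary and $\chi_j=1$ otherwise.

The constant function $1$ has value $-\chi_j$. A coordinate that is off at $P$ is on for at most one neighbor, so it has value $0$ or $-1$. A coordinate that is on at $P$ is off for between $0$ and $1+\chi_j$ neighbors, so it has value in $[-1,1]$. By linearity, every affine function $g$ with coefficient row $w$ satisfies $\Lambda_j(g)\le\|w\|_1$.

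**Local bound.** Let $\theta=\bar\theta+\Delta$ with $\Delta$ small. Write $w_j$ for row $j$, $g_j$ for its pre-activation, and $a_j=\langle u_j,W^2_{:,j}\rangle$. Thus $a_j>0$ is the $L_1$ norm of the two support entries of column $j$. Let $Z'$ be the $L_1$ norm of all off-support entries of $W^2$.

Let $\ell^{(j)}$ be the reconstruction error on the star of $R_j$, counting only the two coordinates in the support of $u_j$. Isolation makes the stars of rules with the same output variable disjoint. Hence $\sum_j\ell^{(j)}\le\ell_0(\theta)$.

The function $\langle u_j,y\rangle$ equals $2$ at $P$ and $0$ at the neighbors, so

$$\Lambda_j(\langle u_j,F\rangle)\ge2\nu_j-\nu_j\ell^{(j)}.$$

We bound the left side from above, unit by unit.

- Since $g_j(P)>0$ and $g_j(Q)<1$, we have $\Lambda_j(\sigma\circ g_j)\le\Lambda_j(g_j)\le\|w_j\|_1$. Unit $j$ contributes at most $a_j\|w_j\|_1$.
- Other units with the same output variable have negative pre-activations on the star and contribute nothing.
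- All remaining units have activations $O(\|\Delta\|_1)$ on the star. Their weights into the support of $u_j$ are counted in $Z'$.

Therefore $a_j\|w_j\|_1\ge2\nu_j(1-\epsilon_j)$, where $\epsilon_j=\ell^{(j)}/2+C\|\Delta\|_1Z'$ for a constant $C$. For small $\Delta$ we have $\epsilon_j\le1$, and the AM–GM inequality gives

$$a_j+\|w_j\|_1\ge2\sqrt{2\nu_j}\,(1-\epsilon_j).$$

Summing over $j$ and using $\sqrt{2\nu_j}\le2\sqrt N$,

$$\|\theta\|_1\ge\|\bar\theta\|_1-2\sqrt N\,\ell_0(\theta)+\big(1-O(\|\Delta\|_1)\big)Z'.$$

The last term is nonnegative near $\bar\theta$. Since $2\alpha\sqrt N\le1$, we conclude that $L_{1,0}(\theta)\ge L_{1,0}(\bar\theta)$. ∎

## B Theoretical Analysis of End-to-end Training and Other Parameters

Throughout this appendix, $0<p<1$ and $0<\rho\le1/4$. We use a standard property of these penalties; see Ge et al. (2011) for their local minima under linear constraints.

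**Lemma 3.** *Let $\ell$ be Lipschitz near $\theta^*$. If $\theta^*$ is a local minimum of $\ell+\alpha\sum_k|\theta_k|^p$ among vectors supported in the support of $\theta^*$, then it is a local minimum in the whole space. Strictness is preserved.*

*Proof.* Setting the off-support entries of a nearby $\theta$ to zero changes the objective by at most $\sum_k(C|\theta_k|-\alpha|\theta_k|^p)$, where the sum is over those entries. Close to $\theta^*$, this is negative unless they all vanish. ∎

### B.1 End-to-end Training

As in the original analysis, we exclude rules that write to attention outputs. The attention sub-layer is a fixed map that overwrites its output variables and leaves all other coordinates unchanged. We assume that it agrees with the interpreter and is Lipschitz near the states visited on the training set. Attention to fixed offsets has these properties, as does hard attention with a unique matching key.

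Each training input is run for as many layers as the interpreter uses. A *site* is a triple of input, layer, and position. The list $\mathcal D$ contains the interpreter's MLP inputs at all sites. In a *perturbed run*, the model uses its own activations throughout, and at one site its MLP maps $x$ to $x+F(\theta,x+\xi)$ for some $\xi\in\Xi$. The choice $\xi=0$ gives the clean run.

Let $\mathcal S$ be a set of labeled sites that includes all last-layer sites. For each site in $\mathcal S$ and each coordinate changed by some rule, take the largest absolute difference, over perturbed runs, between the model's and the interpreter's sub-layer outputs. Let $\ell^{\mathcal S}$ be the sum of these quantities.

For a site $\tau$, let $n_j(\tau)$ count the interpreter's firings of $R_j$ at that input and position, up to and including that layer. We say that $\mathcal S$ satisfies the *rank condition* if, for each coordinate $i$, the vectors $(n_j(\tau))_{\tau\in\mathcal S}$ with $u_{ij}\ne0$ are linearly independent.

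**Theorem 4 (Formal).** *If $\mathcal R$ is minimal and $\mathcal S$ satisfies the rank condition, then $\theta^\rho$ is a strict local minimum of $\ell^{\mathcal S}+\alpha\sum_k|\theta_k|^p$ for all sufficiently small $\alpha>0$. For a minimal $\mathcal R$, adding at most $2m$ sites to the last layer ensures the rank condition. If $\mathcal R$ is not minimal, then $\theta^\rho$ is not a local minimum for any $\mathcal S$ or $\alpha$.*

*Proof.* At $\theta^\rho$, every perturbed run has the interpreter's residual stream. In particular, $\ell^{\mathcal S}$ is Lipschitz nearby. By Lemma 3, it suffices to consider small $\Delta$ on the support of $\theta^\rho$. We use the notation of A.4, with $Z=0$. Constants $C$ are independent of $\Delta$ and $\alpha$.

By continuity and the margin in (2), the activations at every unperturbed site equal their compiled values. In the clean run, the error at site $\tau$ in a coordinate $i$ changed by rules is therefore $\sum_j\Delta W^2_{ij}n_j(\tau)$. The rank condition gives $U\le C\ell^{\mathcal S}$. Moreover, every MLP input in the clean run is within $CU$ of the interpreter's.

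Now perturb one site by $\xi=\pm\rho e_i$, where $i=s_j$ for some $j$. Let $z$ be the interpreter's input at that site, and let $\tilde\eta_j$ be the change in activation $j$ there. No other site changes its activations, and attention does not write to coordinate $i$. At this position, the last-layer value of coordinate $i$ thus differs from its clean value by exactly $\sum_jW^2_{ij}\tilde\eta_j$.

By (1) and (2), only units with $s_j=i$ contribute to this sum. Their changes $\tilde\eta_j$ have a common sign, and their weights satisfy $W^2_{ij}\le-1/2$. Both runs are within $\ell^{\mathcal S}$ of the same label, so these units have $|\tilde\eta_j|\le4\ell^{\mathcal S}$.

Since $|\tilde\eta_j-\eta_j(z+\xi)|\le CU$, we obtain $v_j\le C\ell^{\mathcal S}$ for every $j$. Lemma 1 then gives $K+U\le C\ell^{\mathcal S}$. By the slope bounds used in (8), the objective increases by at least

$$\ell^{\mathcal S}+\alpha\lambda\|\Delta\|_1-3\alpha\rho^{p-1}(K+U).$$

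For small $\alpha$ this is at least $\alpha\lambda\|\Delta\|_1$, which proves the first claim.

For the second claim, choose for each $j$ a site where $R_j$ fires. Label it and the preceding site at the same position, treating the counts before layer one as zero. Among rules with the same output variable as $R_j$, the two count vectors differ only in entry $j$. This gives linear independence.

Finally, the two descent paths in the necessity proof of Theorem 2 preserve $F$ on $\mathcal D+\Xi$. They therefore preserve every perturbed run, which proves the last claim. ∎

### B.2 All Transformer Parameters

Consider a categorical program with query–key heads and no relative position masks, whose queries, keys, and values are never null. The rule set now includes the rules that reset attention outputs to null. A *lookup*, meaning one head at one site, is *defined* if exactly one key matches the query.

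The *full trace objective* is the sum of $\ell_\rho$, the $L_1$ errors of the other components, and the penalty on all parameters. The other components are the embeddings, the softmax attention sub-layer, and the linear readout, whose targets are one-hot. Each component receives the interpreter's inputs. Output blocks of undefined lookups are not scored.

We recall the form of the ALTA weights. The nonzero embedding and readout entries equal $1$, and on a given input each output coordinate receives at most one of them. A head has one query entry $q_a$ and one key entry $k_a$ for each possible query value $a$. It has one value entry $w_b$ and one output entry $o_b$ for each value $b$.

A matching key thus has logit $l_a=q_ak_a$, and other keys have logit $0$. The head writes $o_bw_b\pi_b$ to coordinate $b$, where $\pi_b$ is the total attention on elements with value $b$.

We say that the training set *covers* the program if:

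- Every token, position, and output value occurs.
- For each head, every value is retrieved by some defined lookup.
- For each head, every query value occurs in a defined lookup whose sequence also contains a value other than the retrieved one.

**Theorem 5 (Formal).** *Suppose that $\mathcal R$ is minimal and the training set covers the program. For all sufficiently small $\alpha>0$, the full trace objective has a local minimum $\Theta_\alpha$ with MLP $\theta^\rho$, the compiled embeddings and readout, and the compiled support in every head. Fix any input and any number of layers for which all lookups are defined. As $\alpha\to0$, the residual stream of $\Theta_\alpha$ converges to the interpreter's. In particular, the decoded outputs agree for small $\alpha$.*

*Proof.* The objective is a sum over components with disjoint parameters, so we treat the components separately. Theorem 2 handles the MLP. For the others, Lemma 3 lets us restrict to the compiled support.

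By coverage, each nonzero embedding or readout entry has an error term of its own. The loss of these components is therefore at least $\|\Delta\|_1$. The slope of $a\mapsto a^p$ is at most $2$ near $1$, so the compiled values are a strict local minimum when $\alpha<1/2$.

On the compiled support, different heads write to disjoint blocks. Let $J$ be the loss plus penalty of one head. Minimize $J$ over the closed set where all entries are nonnegative, all $l_a\ge1$, and all $o_bw_b\ge1/2$. A minimizer exists because $J$ is continuous and coercive.

Let $T$ bound the training sequence lengths. The choice $q_a=k_a=\sqrt{\log(1/\alpha)}$ and $o_b=w_b=1$ has error at most $2T\alpha$ per defined lookup. For small $\alpha$, the minimizer therefore satisfies

$$J\le\epsilon:=C\alpha\big(\log(1/\alpha)\big)^{p/2}.$$

For each $a$, the third coverage condition supplies an error term of size at least $1/(2(e^{l_a}+T))$. Hence $e^{l_a}\ge1/(2\epsilon)-T$. The penalty gives $\alpha l_a^{p/2}\le\alpha(q_a^p+k_a^p)\le\epsilon$. For small $\alpha$, these bounds imply

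$$\tfrac12\log(1/\alpha)\le l_a\le C^{2/p}\log(1/\alpha).\tag{9}$$

A lookup that retrieves $b$ has $\pi_b\to1$ by (9), and $|o_bw_b\pi_b-1|\le\epsilon$. Thus $o_bw_b\to1$. For small $\alpha$, the minimizer consequently lies in the interior of the constraint set and is a local minimum on the support. This constructs $\Theta_\alpha$.

For convergence, use induction on the layers, starting from the exact embeddings. Suppose the inputs to a head are within $o(1)$ of the interpreter's. By the upper bound in (9), its logits change by $o(\log(1/\alpha))$. By the lower bound, attention still concentrates on the matching key. Since $o_bw_b\to1$, the head's output converges to the interpreter's. The MLP and readout are fixed continuous maps that are exact on assignments, which completes the induction. ∎
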